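# Connectivity-Preserving Minimum Cuts with a Fixed Number of Terminals: Randomised Polynomial Time for Undirected Graphs with Unary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Protecting a network often means closing links so that hazards cannot reach certain sites, while those sites can still reach one another. We study the cheapest way to meet these positive and negative reachability constraints in an undirected graph. There are $k$ terminals, each must be cut off from every hazard, and specified pairs of terminals must stay connected. We prove that, for every fixed $k$ and integer costs written in unary, an optimal solution can be found in randomised polynomial time. For fixed $k$ and arbitrary non-negative costs we obtain a randomised fully polynomial approximation scheme. The problem is known to be W[1]-hard in $k$, and its directed version is NP-hard for $k=2$. The proof uses an extension of the polynomial bound on the number of near-minimum cuts to the cross-sections of much larger cuts.

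**2012 ACM Subject Classification** Theory of computation → Graph algorithms analysis

**Keywords and phrases** Reachability Constraints, Graph Connectivity, Cut-Uncut Problems, Randomised Algorithms

## 1 Introduction

Containing an intruder, a fire or a compromised machine requires some routes to be closed and others to be kept open. If a building is locked down, for example, the occupied rooms must be unreachable from the threat, but their occupants must still be able to reach an exit. Each closure has a cost, and we want to pay as little as possible. With only the negative requirement this is a minimum cut problem. The positive requirement changes it, because the cheapest cut may separate the occupants from the exit.

Quesada and Brown [18] studied the interaction of positive and negative reachability constraints. They proved that satisfying a mixture of them in a directed graph is NP-complete, and found that a single negative constraint can already make instances hard to solve in practice. We ask what happens when the graph is undirected, the terminals are few, and the objective is the cost of the deleted edges. Suppose that every terminal must be cut off from every hazard, and that the positive constraints involve only terminals. We show that the problem can then be solved exactly in randomised polynomial time, for any fixed number of terminals and unary costs.

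We first review related work, and then state the problem and the theorem. Sections 4 and 5 develop two sampling procedures, for the narrow and the wide parts of a solution respectively. Section 6 combines them.

## 2 Related Work

Duan and Xu [9] introduced connectivity-preserving minimum cuts, and left open the undirected edge version with two terminals and one hazard. For that case Duan [8] gives an $O(\log n)$-approximation. The directed version is NP-hard even in planar acyclic graphs [7].

In Two-Sets Cut-Uncut, two sets of terminals must be separated and each must stay connected. Bentert et al. [1] show that this is fixed-parameter tractable in the number of terminals on planar graphs. On general graphs they show that it is W[1]-hard, even when one set is a single vertex. Bentert, Fomin, Hauser and Saurabh [2] leave open whether a constant number of terminals gives a polynomial-time problem or an NP-hard one. Our theorem answers this, with randomisation, when one set is a single vertex. Cut-uncut problems are also fixed-parameter tractable in the size of the cut [4], which we do not bound. Some restriction on the negative constraints is necessary, since separating three vertices from one another is NP-hard [5].

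We use several existing ideas. Counting cuts through tree packings is due to Karger [14], and Fung and Harvey [10] combine cut counting with splitting off. Our error estimate is a leave-one-out argument as in [13]. We also use region growing [11], and the construction of distributions by the ellipsoid method [3]. Solving all subsets of the terminals together follows Dreyfus and Wagner [6]. The function $f$ below is the one used for approximation in [7].

## 3 Positive and Negative Reachability at Minimum Deletion Cost

In this section we define the problem, state the results, and put the input into a normal form.

### 3.1 Input and Output

▶ **Definition 1** (The $k$-terminal connectivity-preserving cut problem, $k$-CPC).

- **Input.** An undirected graph $G=(V,E)$ with non-negative edge costs, a set $X$ of at most $k$ terminals, a non-empty set of hazards disjoint from $X$, and a set $PRC$ of pairs of terminals.
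- **Output.** A spanning subgraph in which every pair in $PRC$ is connected and no terminal is connected to a hazard, such that the total cost of the deleted edges is minimised.

Unlike the objectives in [18], this one charges for deleted edges, and there are no bounds on path lengths.

### 3.2 Complexity

▶ **Theorem 2.** *For every fixed $k$, there is a randomised algorithm for $k$-CPC with integer costs whose running time is polynomial in the size of $G$ and the total cost. If the instance is feasible, it returns an optimal solution with probability at least $2/3$.*

▶ **Corollary 3.** *(a) For fixed $k$ and arbitrary non-negative rational costs, $k$-CPC has a randomised fully polynomial approximation scheme. (b) Theorem 2 and part (a) also hold for minimum-cost deletion in an undirected graph with one positive and one negative constraint, whatever their endpoints.*

**Proof.** (a) Let $m=|E|$, and guess the largest cost $M$ of an edge deleted by an optimal solution. Make dearer edges prohibitively expensive. Replace every other cost $w$ by $\lceil wm/(\varepsilon M)\rceil$, or by $0$ if $M=0$. The rounding error is at most $\varepsilon M$.

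(b) Suppose that $a$ must reach $b$, and $s$ must not reach $t$. In any solution the component of $a$ misses $t$ or misses $s$. In the first case we take terminals $a,b,s$ and hazard $t$. The second case is symmetric. ◀

### 3.3 Notation and normal form

Identify all hazards into one vertex $t$. We may assume that $G$ is connected. A *set* means a subset of $V\setminus\{t\}$ unless we say otherwise, and it is *connected* if it induces a connected graph. We write $\delta(K)$ for the cost of the edges leaving $K$, and $e(K,L)$ for the cost of the edges between $K$ and $L$. Define

$$\mathrm{opt}(Y)=\min\{\delta(S): S\supseteq Y,\ S\text{ connected}\},\qquad f(Y)=\min\{\delta(K):K\supseteq Y\}.$$

The function $f$ is monotone and submodular, and is computed by a minimum cut. We call any set attaining $f(Y)$ a *closure* of $Y$.

The optimum of $k$-CPC is the minimum of $\sum_i\mathrm{opt}(X_i)$ over the partitions of $X$ that split no pair of $PRC$. In one direction, delete the edges leaving the union of the optimal sets. In the other, take the vertices that a solution connects to terminals, and consider the components that they induce in $G$. So it suffices to compute $\mathrm{opt}$ for all sets of at most $k$ vertices. We assume $k\ge2$.

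The isolation lemma [16] states that independent uniform weights from $\{1,\dots,N\}$ on $E$ give any non-empty family of edge sets a unique lightest member with probability at least $1-|E|/N$. Take $N=10|E||V|^k$, multiply the costs by $|E|N+1$, and add such weights. With probability at least $9/10$, every non-empty set of at most $k$ vertices with finite $\mathrm{opt}$ now has a *unique* optimal set. We assume this from now on.

Finally, replace each edge by parallel edges of unit cost, and let $m\ge2$ be the number of edges. Every non-empty set has $\delta\ge1$. We note one consequence of uniqueness:

$$\text{if }S\text{ is an optimal set and }Y\subseteq S\text{, then every closure of }Y\text{ lies in }S.\tag{1}$$

Indeed, a closure $K$ has $\delta(K\cap S)\ge\delta(K)$. Submodularity gives $\delta(K\cup S)\le\delta(S)$, and so $K\cup S=S$.

## 4 Sampling the Cross-Sections of a Cut

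An optimal cut may be far larger than a minimum cut, so we cannot enumerate the candidates. In this section we show that we can still sample most of its cross-sections.

▶ **Definition 4.** *A layering of depth $D\le m$ gives each vertex $v\ne t$ an integer interval $[\ell(v),r(v)]\subseteq[0,D]$. The vertex $v$ covers the level $\theta$ if $\ell(v)<\theta\le r(v)$. We require that adjacent vertices have intersecting intervals, and that the vertices of any set $K$ together cover at most $\delta(K)$ levels.*

A connected set covers an interval of levels. Let $Z_\theta$ be the set of vertices covering $\theta$. We call $K\cap Z_\theta$ the *trace* of $K$ at $\theta$.

▶ **Theorem 5.** *There is a randomised polynomial-time algorithm that, given a layering and a level $\theta$, outputs a subset of $Z_\theta$ with the following guarantee. For every set $K$, and all but at most $\delta(K)/3$ levels $\theta$, the output is the trace of $K$ with probability at least $m^{-c}$, where $c$ is an absolute constant.*

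When every interval is $[0,\lambda]$, with $\lambda$ the minimum cut value, this recovers the fact that there are polynomially many cuts of value below $3\lambda$.

### 4.1 Windows and crossing paths

Give each edge an integer *position* that lies in the interval of each of its ends other than $t$. A *window* $I$ is an interval of levels. Let $\delta_I(K)$ count the edges leaving $K$ whose positions lie in $[\min I,\max I)$.

A *crossing path* of $I$ is a minimal path in $G-t$ that covers $I$. Its edges have positions in $[\min I,\max I)$. Put $C=2^{20}$. The family $\Pi_I$ consists of $Cm$ copies of each single-vertex crossing path, together with a maximum edge-disjoint family of the other crossing paths. It is computed by a maximum flow.

▶ **Lemma 6.** *Let $K$ be a set, $I$ a window, and $0<s\le Cm$. At least one of the following holds.*

*(a) $K$ contains at least $s-\delta_I(K)$ members of $\Pi_I$.*

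*(b) $K$ splits into a lower and an upper part, joined by fewer than $s$ edges. The lower part contains all vertices of $K$ with $\ell<\min I$, and the upper part contains all those with $r\ge\max I$.*

**Proof.** If a vertex of $K$ covers $I$, then (a) holds. Otherwise Menger's theorem gives either (b) or at least $s$ edge-disjoint crossing paths inside $K$. These paths could replace all the members of $\Pi_I$ that meet $K$, so at least $s$ members meet $K$. At most $\delta_I(K)$ of them leave $K$. ◀

A *dyadic* window has the form $\{ja+1,\dots,(j+1)a\}\subseteq[1,D]$, where its length $a$ is a power of two. Its *slab* consists of the edges with positions within distance $3Ca$ of it.

For each side on which the slab does not extend to the end of $[0,D]$, we will choose a *support*. This is a dyadic window of length $2a$ on that side, whose levels are at distances between $Ca+1$ and $2Ca$ from $I$. There are at least $C/4$ disjoint candidates.

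▶ **Lemma 7.** *Suppose that $K$ covers a dyadic window $I$ of length $a$, and fewer than $a$ edges of the slab leave $K$. For any choice of supports, $K$ contains at least $Ca/8$ members of $\Pi_J$ for some support $J$.*

**Proof.** Otherwise Lemma 6(b) holds for each support, with $s=Ca/4$. Trim $K$ on each side that has a support. If $K$ misses a level between $I$ and the support, remove the vertices beyond that level. This cuts no new edge. If it misses none, remove the far part given by Lemma 6(b).

Suppose that the second case occurs on $j$ sides. The remaining set covers at least $a+jCa$ levels, and has fewer than $a+jCa/4$ leaving edges. This contradicts Definition 4. ◀

### 4.2 The sampler

The sampler labels members of $\Pi_I$ with $1$ for "inside $K$" or $0$ for "outside". It proceeds from long windows to short ones.

Suppose that the supports of $I$ have been labelled, and let $\mathcal A\subseteq\Pi_I$. We build an auxiliary graph on $V$ and some new nodes:

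- Take $C$ copies of each edge of the slab.
- For each path in $\mathcal A$, add a new *node*, joined by $Ca$ edges to each vertex of the path. We also count $t$ as a node.
- For each support $J$ and each member of $\Pi_J$, add eight *virtual* edges from its first vertex to $t$. Their *sign* is the label of that member. All other edges have sign $0$.

By Lemma 7, every node is $Ca$-edge-connected to $t$.

We now use two classical facts, both algorithmic. In an Eulerian graph, a vertex can be split off completely without reducing the edge-connectivity between other vertices [15]. A $2\lambda$-edge-connected graph has $\lambda$ edge-disjoint spanning trees [17]. After doubling all edges, we therefore obtain $Ca$ trees on the nodes. Their edges, which we call *links*, are pairwise edge-disjoint walks in the doubled graph. We compute the trees by a fixed deterministic rule, and root them at $t$.

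Given labels on the nodes, with $t$ labelled $0$, a link is *odd* if its signs and the labels of its two ends have an odd sum.

We maintain a prediction $p(e)\in(0,1]$ for each edge of $G$, initially $1/m$. For a link $\pi$, let $p(\pi)$ be the sum over its edges that are copies of edges of $G$. Put $\rho=720$ and $N=12\rho C$. A window $I$ of length $a$ is processed as follows.

1. Choose its supports uniformly at random.
2. Put each member of $\Pi_I$ into $\mathcal A$ independently, with probability $N/(N+a)$.
3. Choose a random tree for $\mathcal A$. Declare each of its links $\pi$ odd independently, with probability $\min(1/2,p(\pi))$. This determines the labels of $\mathcal A$.
4. For each other member $Y$, choose a random tree for $\mathcal A\cup\{Y\}$. Label $Y$ so that the link to its parent is not odd.
5. Let $p_I(e)$ be the maximum of $p(e)/p(\pi)$ over the odd links $\pi$ through $e$ in all $Ca$ trees for $\mathcal A$. If there are none, let it be $0$.

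After all windows of one length have been processed, replace $p(e)$ by the maximum of $p(e)/4$ and their values $p_I(e)$.

The *cone* of $\theta$ consists of the dyadic windows $I$ within distance $16C|I|$ of $\theta$. A window depends only on its supports, and on longer windows whose slabs meet its own. If $I$ is in the cone, such a window $I'$ is within $20C|I|+3C|I'|\le16C|I'|$ of $\theta$, so it is also in the cone. The sampler processes the cone, and outputs the vertices labelled $1$ in the window $\{\theta\}$.

### 4.3 Analysis

**Proof of Theorem 5.** Fix $K$, and call the edges leaving it *cut edges*. A level $\theta$ is *light* if, for every integer $d\ge1$, at most $36d$ cut edges have positions within $d$ of $\theta$.

Each other level is the centre of an interval with at most $3d$ integer points and more than $36d$ cut edges. A minimal subfamily with the same union covers no point more than twice. So at most $\delta(K)/6$ levels are not light. In the cone of a light level, a window of length $a$ has at most $\rho Ca$ cut edges in its slab.

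*A guided experiment.* We process all windows in the cones of light levels together, and steer the choices using $K$. A path is *pure* if it contains no cut edge. We maintain that at most $|I|/2$ pure members of $\Pi_I$ are labelled wrongly.

In Step 1, take supports with $\delta_J(K)\le4\rho a$, which exist by averaging. Call a virtual edge *false* if its sign disagrees with the membership in $K$ of its end other than $t$. After doubling, the number of false edges is at most
$$2\cdot16\,(4\rho a+a)\le Ca/5.$$

In Step 2, condition on all sampled paths being pure. This event has probability at least $(1+N/a)^{-\rho Ca}\ge e^{-N\rho C}$. In Step 3, assign the true labels. Every odd link then contains a false edge or a copy of a cut edge. Hence the trees have at most $3\rho C^2a$ odd links in total, and at most $3\rho C$ on average.

In Step 4, a pure path $Y$ is mislabelled only if its parent link is odd under the true labels. Any given sample without $Y$ is $a/N$ times as likely as the same sample with $Y$. Summing over $Y$, the expected number of errors is at most $(a/N)\,3\rho C=a/4$. We condition on there being at most $a/2$ errors, an event of probability at least $1/2$. For $a=1$ there are then no errors, and the output is the trace.

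*The probability of Step 3.* Each function $p_I$ has total mass $O(|I|)$, because an odd link contributes at most $1$. A slab meets $O(1)$ slabs of each greater length. So, when a window of length $a$ is processed, the mass of $p$ on its slab is at most
$$1+\sum_{j\ge1}4^{1-j}\,O(2^ja)=O(a).$$
Write $\ln^+x=\max(0,\ln x)$, and put
$$\Phi_I=\sum_{\text{cut edges }e}\ln^+\frac{p_I(e)}{p(e)}.$$

At least four fifths of the trees contain no false edge. In these trees every odd link contains a cut edge, and each edge of $G$ lies on at most $2C$ links. So the sum of $\ln^+(1/p(\pi))$ over all their odd links is at most $2C\Phi_I$.

By Markov's inequality, at least a fifth of the trees have all of the following properties:

- there is no false edge;
- there are $O(1)$ odd links;
- $\sum_\pi p(\pi)=O(1)$;
- $\sum_{\pi\text{ odd}}\ln^+(1/p(\pi))=O(\Phi_I/a)$.

The unguided Step 3 therefore finds the true labels with probability at least $\exp(-O(1+\Phi_I/a))$.

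*Summing over levels.* The other steered choices have constant probability per window, and a cone has $O(\log m)$ windows. By Jensen's inequality, the sampler succeeds at a light level $\theta$ with probability at least
$$\exp\Big(-O\Big(\log m+\mathbb E\sum_{I\text{ in the cone of }\theta}\Phi_I/|I|\Big)\Big),\tag{2}$$
where the expectation is over the guided experiment.

If $p'$ is the next value of $p$, then $\ln^+(p_I(e)/p(e))\le\ln(4p'(e)/p(e))$. The right side is non-negative, and telescopes to $O(\log m)$ over all lengths. Each edge lies in $O(1)$ slabs of each length, so $\sum_I\Phi_I=O(\delta(K)\log m)$.

Each window $I$ lies in $O(|I|)$ cones. The expectations in (2) therefore sum to $O(\delta(K)\log m)$, and all but $\delta(K)/6$ of them are $O(\log m)$. ◀

## 5 Linking Known Sets Inside an Unknown Set

Let $R_1,\dots,R_\nu$ be given non-empty sets, called *roots*. A set $Y$ *links* the roots if it contains them, and they lie in one component of $G[Y]$ once each root is contracted to a vertex.

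▶ **Theorem 8.** *Fix $\nu$ and $0<\varepsilon\le1$. There is a randomised polynomial-time algorithm with the following property. Suppose that an unknown set $S$ satisfies:*

1. *$S$ links the roots;*
2. *$f(Y)\ge\delta(S)$ for every set $Y$ that links the roots;*
3. *$e(K,S\setminus K)\ge\varepsilon\delta(K)$ for every $K\subseteq S$ disjoint from the roots.*

*Then, with probability at least $m^{-O(1)}$, the algorithm outputs a subset of $S$ that links the roots.*

Constants in this section depend on $\nu$ and $\varepsilon$. It suffices to find one path inside $S$ between two roots. We then merge those roots and the path into one root, which preserves the hypotheses, and repeat. We may assume that the roots are disjoint.

### 5.1 Common definitions

Partition $S$ into parts $B_i\supseteq R_i$ so as to minimise the number $\mu$ of edges between parts. Moving a set from one part to another cannot reduce $\mu$, so
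$$e(K,B_i\setminus K)\ge(\varepsilon/\nu)\,\delta(K)\qquad\text{for }K\subseteq B_i\setminus R_i.\tag{3}$$
Choose $\nu-1$ edges that join the parts into a tree, and call their ends *apexes*. The algorithm guesses the apexes and the indices of their parts.

For a set $W\subseteq S$ containing the roots, let $\mathrm{gap}(W)=\delta(S)-f(W)\ge0$. An integral maximum flow from $W$ to $t$ gives each edge $uv$ residual capacities with $c_{uv}+c_{vu}=2$. Let $c^+(K)$ be the residual capacity leaving $K$. It equals $\delta(K)$ minus the net flow out of $K$. Therefore
$$c^+(S)=\mathrm{gap}(W),\qquad c^+(B_i)\le\mathrm{gap}(W)+2\mu,\qquad c^+(K)\ge\delta(K)\text{ if }K\cap W=\emptyset.\tag{4}$$
The last inequality also holds when $t\in K$.

We describe an unknown set $B$ by variables $y_v$, equal to $1$ if $v\in B$, and $z_{uv}$, equal to $1$ if the arc $uv$ leaves $B$. All other values are $0$. If $Q$ consists of one or two paths starting at $u$, put
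$$L_Q=y_u-\sum_{\text{arcs }vw\text{ of }Q}z_{vw}.$$
At the point describing $B$, $L_Q>0$ implies $Q\subseteq B$.

▶ **Lemma 9.** *Let $P$ be a non-empty rational polytope with a polynomial-time separation oracle. Suppose that, for any rational point of $P$, we can compute in polynomial time an object $Q$ with an affine function $L_Q\le1$, of polynomially bounded encoding length, whose value at that point is at least $\eta>0$. Then we can sample an object in polynomial time so that, for every $\xi\in P$, $L_Q(\xi)\ge\eta/4$ with probability at least $\eta/4$.*

**Proof.** No point of $P$ satisfies $L_Q\le\eta/2$ for all objects. The ellipsoid method [12] finds polynomially many objects for which this is already so. Linear programming duality gives a computable distribution on them with $\mathbb E L_Q\ge\eta/2$ throughout $P$. The claim follows from $L_Q\le1$. ◀

### 5.2 Probing around a known set

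A multiset $\sigma$ of vertices is *routable* if there are edge-disjoint paths, possibly trivial, from its elements to the roots or to $t$. Write $\sigma(B)$ for the number of its elements in $B$.

▶ **Lemma 10** (Probe). *Suppose we are given $i$, a set $A\subseteq B_i$ with $f(A)\ge a>0$, a number $\Gamma=qa$ with $q\ge2$, and a threshold $s>0$. Let $\chi$ be a polynomial-time computable, monotone, subadditive set function with $\chi(\emptyset)=0$. Call $u$ close if some path from $A$ to $u$ has $\chi<s$ on its vertices other than $u$. With probability at least $q^{-O(1)}$, we can produce one of the following:*

*(i) a routable multiset $\sigma$ of close vertices with $\sigma(B_i)-\Gamma\ge q^{-O(1)}|\sigma|$;*

*(ii) a path of close vertices inside $B_i$ with $\chi=\Omega(s/\log q)$.*

**Proof.** Let $\kappa=\varepsilon/(2\nu)$. Consider the points with $y\in[0,1]^V$ and $\max(0,y_u-y_v)\le z_{uv}\le y_u$, where $y=1$ on $A\cup R_i$, and $y=0$ on $t$ and the other roots. Put $x_{uv}=y_u-z_{uv}$, and let $z(K)$ be the sum of $z$ over arcs with tail in $K$. We require
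$$\sum_{uv\text{ leaving }K}x_{uv}\ \ge\ \kappa\,(a+z(K))\qquad\text{whenever }A\subseteq K\subseteq V\setminus R_i.\tag{5}$$
These constraints are separated by a minimum cut. The point describing $B_i$ satisfies them by (3), since both $a$ and $z(K)$ are at most $\delta(K\cap B_i)$.

We apply Lemma 9, using $L_\sigma=(\sum_{v\in\sigma}y_v-\Gamma)/|\sigma|$ for multisets. Take any point of the polytope. Give the arc $uv$ length $\ln(y_u/x_{uv})$, or $\infty$ if $x_{uv}=0$. Let $K_\tau$ be the ball of radius $\tau$ around $A$, and fix a shortest-path forest. Since $y_v\ge x_{uv}$, we have $y\ge e^{-\tau}$ on $K_\tau$. Put
$$\tau_0=\kappa^{-1}\ln(4q/\kappa),\qquad T=(1+2/\kappa)\tau_0=O(\log q).$$

*Case 1: some forest path of length at most $T$ has $\chi\ge s$.* Take its shortest prefix with this property. All its vertices are close. Along it, $\ln y$ starts at its maximum and decreases by at most $T$ in total, so it also increases by at most $T$.

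We can therefore cut the prefix greedily into $O(T)$ subpaths, each of length at most $1/4$, on which $y$ never exceeds twice its initial value. As $z_{uv}$ is at most $y_u$ times the length of $uv$, each subpath has $L_Q\ge e^{-T}/2$. By subadditivity, one of them has $\chi=\Omega(s/T)$.

In the remaining cases, all vertices of $K_T$ and all their neighbours are close.

*Case 2: $K_T$ meets $R_i$.* Let $\sigma$ consist of $\lceil2\Gamma\rceil$ copies of a common vertex. Then $L_\sigma\ge1/2$.

Otherwise, let $K^*\supseteq K_{\tau_0}$ be a minimum cut separating $K_{\tau_0}$ from $t$ and the roots, and put $\lambda=\delta(K^*)$. Take $\lambda$ corresponding edge-disjoint paths. Their first vertices form a routable multiset, and so do the heads of the arcs leaving $K^*$.

*Case 3: $\lambda\ge2e^{\tau_0}\Gamma$.* The first vertices give $L_\sigma\ge e^{-\tau_0}/2$.

*Case 4: $\lambda<2e^{\tau_0}\Gamma$.* Let $\sigma$ consist of the heads of those arcs leaving $K^*$ whose tails lie in $K_T$. We claim that $x$ sums to at least $2\Gamma$ on these arcs. This gives $L_\sigma\ge\Gamma/\lambda\ge e^{-\tau_0}/2$.

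Suppose not. Let $M(\tau)$ be the sum of $x$ over the arcs from $K_\tau\cap K^*$ to the outside of $K_\tau$, and put $J(\tau)=a+\int_0^\tau M$. An arc contributes at most $x_{uv}\ln(y_u/x_{uv})\le z_{uv}$ to the integral. Hence $J(\tau)\le a+z(K_\tau\cap K^*)$.

For $\tau\le\tau_0$, (5) gives $M\ge\kappa J$, and so $J(\tau_0)\ge4\Gamma/\kappa$. For $\tau_0\le\tau\le T$, it gives $M\ge\kappa J-2\Gamma\ge\kappa J/2$, and so $J(T)\ge4e^{\tau_0}\Gamma/\kappa$. But (5) applied to $K^*$ gives $J(T)\le\lambda/\kappa$, a contradiction. ◀

We use an outcome of type (i) as follows. Suppose that $c^+(B_i)\le\Gamma$ for the flow of $W$. By (4), $\sigma$ can be routed integrally to $W\cup\{t\}$ within the capacities $c$. At most $\Gamma$ of the paths leave $B_i$. So, with probability at least $q^{-O(1)}$, a random one of them lies inside $B_i$ and joins a close vertex to $W$. We call this *drawing a path from $\sigma$*.

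### 5.3 Bridging two known sets

▶ **Lemma 11** (Bridge). *Let $W$ be the disjoint union of $A$ and $A'$, and let $\lambda$ be the value of a minimum $A$–$A'$ cut in $G$. Let $F>0$ and $\gamma\le F/52$ be given. Suppose that an unknown set $B$ has $c^+(B)\le\gamma$ and contains at least $F$ edge-disjoint $A$–$A'$ paths. Then we can find an $A$–$A'$ path inside $B$ with probability $\Omega(F/\lambda)$.*

**Proof.** We apply Lemma 9 to the points with $y,z$ in $[0,1]$, $z_{uv}\ge y_u-y_v$ and $\sum c_{uv}z_{uv}\le\gamma$, for which the capacities $\min(y_u,y_v)$ admit an $A$–$A'$ flow of value $F$. The point describing $B$ is one of them.

Take any such point. Let $\Psi$ be the maximum of $\sum_v\sigma_vy_v$ over supplies $\sigma\ge0$ that can be sent to $A$ within the capacities $c$, and can separately be sent to $A'$ within the capacities $c$. We show that $F\le13\Psi$.

By duality, there are functions $\alpha,\beta\ge0$ on $V$ with $\alpha=0$ on $A'$, $\beta=0$ on $A$ and $\alpha+\beta\ge y$, such that
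$$\Psi=\sum_{uv}c_{uv}d_{uv},\qquad\text{where } d_{uv}=(\alpha_u-\alpha_v)^++(\beta_u-\beta_v)^+.$$
Put $g=\min(\alpha,2\beta)$ and $h=\min(2\alpha,\beta)$, and write $\Delta$ for the absolute difference across an edge. For $\tau\ge0$, the set $\{g>\tau\}$ avoids $W$. So (4) gives
$$\delta(\{g>\tau\})\le c^+(\{\alpha>\tau\})+c^+(\{2\beta>\tau\}).$$
Integrating this and the analogous bound for $h$ gives $\sum(\Delta g+\Delta h)\le3\Psi$.

Let $\omega$ be $\alpha/\beta$ clipped to $[1/2,2]$, with $\omega=1$ where $\alpha=\beta=0$. Then $g=\omega h$. Consider an edge $uv$ with $\omega_u\ne\omega_v$, named so that $c_{uv}\ge1$, and let $H=\max(h_u,h_v)$.

At one end $\omega<2$, and so $\alpha\le2h$ there. At one end $\omega>1/2$, and so $\beta=h$ there. Hence $y_u\le\alpha_u+\beta_u\le3H+d_{uv}$. Also $g=\omega h$ gives $H\Delta\omega\le\Delta g+2\Delta h$.

Every path of the flow of value $F$ starts with $\omega=2$ and ends with $\omega=1/2$. Therefore
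$$\tfrac32F\le\sum\min(y_u,y_v)\,\Delta\omega\le3\sum(\Delta g+2\Delta h)+\tfrac32\Psi\le\tfrac{39}2\Psi,$$
as claimed.

Decompose the two routings of an optimal $\sigma$ into weighted pairs $Q$ of paths with a common first vertex. Supply on either side of a minimum $A$–$A'$ cut must cross it, so the total weight is at most $2\lambda$. The weighted sum of $L_Q$ is at least $\Psi-2\gamma\ge F/26$. Some pair therefore has $L_Q\ge F/(52\lambda)$, and every pair contains an $A$–$A'$ path. ◀

### 5.4 Closing the gap

**Proof of Theorem 8.** Each random step has a lower bound on its success probability, given that the earlier steps succeeded. Call minus the logarithm of this bound its *price*. It suffices to show that every successful run has total price $O(\log m)$.

Put $b=312\nu^2(1+52/\varepsilon)$, and let $\Lambda\ge3$ be a constant fixed below. Let $s_0$ be the largest power of two with $bs_0\le1$. The *scales* are the powers of two from $s_0$ to the first one that is at least $m$. Say that $u$ is *within* $s$ of $v$ if some path from $v$ to $u$ has $f\le s$ on its vertices other than $u$.

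*Preparation.* For each apex $v$ we assign a *record* to every scale. Start with $s=s_0$, $A=\{v\}$ and $a=s_0/2$. We maintain that all vertices of $A$ are within $s$ of $v$.

Put $q=s/a$, and probe with $\chi=f$, threshold $s$ and $\Gamma=\Lambda qs$. The vertices returned are within $2s$ of $v$.

- After outcome (i), record $\sigma$ for the scales $s,2s,\dots,qs/2$, and multiply $s$ by $q$.
- After outcome (ii), record the path for the scale $s$, and make it the new $A$. Double $s$, and let $a$ be the largest power of two not exceeding $\min(f(A),s/2)$.

Repeat until every scale has a record.

Each probe has price $O(x)$, where $x=\log_2q=O(\log m)$. Outcome (i) doubles $x$ and increases $\log_2s$ by $x$, so the values of $x$ at these probes sum to $O(\log m)$. Outcome (ii) occurs $O(\log m)$ times, and replaces $x$ by at most $\log_2x+O(1)\le x/2+O(1)$. Hence $\sum x=O(\log m)$ over all probes.

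*Stages.* We now visit the scales in decreasing order. At the start of stage $s$ we hold sets $W_i$ with $R_i\subseteq W_i\subseteq B_i$, in which every vertex is joined to $R_i$ inside $W_i$. Their union $W$ satisfies
$$\mathrm{gap}(W)+2\mu\le\Lambda s.\tag{6}$$
Initially $W_i=R_i$. The *last* stage is the first one with $\mu\ge bs$. It exists because $\mu\ge1$, and we guess it.

During a stage we also collect *spare* paths. Let $W^*$ denote the current union of the $W_i$ and the spare paths.

*First phase.* Paths are drawn using the flow of $W$ from the start of the stage. By (4) and (6), $c^+(B_i)\le\Lambda s$. For each apex $v\in B_i$ we do the following.

- If its record is a multiset, draw a path from it and add the path to $W_i$. Skip this if the same record was used at an earlier stage.
- If its record is a path, probe from it with threshold $s$, $\Gamma=\Lambda s$ and $\chi(Y)=f(W^*\cup Y)-f(W^*)$. After outcome (ii), keep the result as a spare path and probe again. After outcome (i), draw a path, add it to $W_i$, and stop.

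Suppose that the record was created by a probe with value $x$. In the first case the price is $O(x)$, and it is paid once. In the second case the record has $f=\Omega(s/x)$, so we may take $\Gamma/a=O(x)$. Each spare path lowers the gap by $\Omega(s/\log(2x))$, so there are $O(\log(2x))$ probes. Their total price is $O(\log^2(2x))=O(x)$.

By submodularity, each apex of $B_i$ can now be joined to $W_i$ by adding vertices that raise $f(W^*)$ by at most $3s$. Doing this for all apexes would link the roots. So hypothesis 2 gives
$$\mathrm{gap}(W^*)\le6\nu s.$$

*Second phase, before the last stage.* Here $\mu<bs$. Put $\gamma=(6\nu+2b)s$, so that $c^+(B_i)\le\gamma$ for the flow of $W^*$.

Treat each part $B_i$ in turn, moving any spare path that meets $W_i$ into $W_i$. Let $A$ be the union of its remaining spare paths. Let $a$ be the least value of $\delta(K)$ over sets $K\supseteq A$ that avoid $A'=W^*\setminus A$.

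By (3), $B_i$ contains at least $\varepsilon a/\nu$ edge-disjoint $A$–$A'$ paths. While $\varepsilon a/\nu\ge52\gamma$, Lemma 11 joins a spare path to $W_i$ inside $B_i$, at price $O(1)$. Move the spare path and the joining path into $W_i$, and recompute. This happens at most once per spare path.

Finally, discard all remaining spare paths. This raises the gap by at most $52\nu^2\gamma/\varepsilon$. We now have $\mathrm{gap}(W)+2\mu=O(s)$, with a constant independent of $\Lambda$. Choose $\Lambda$ so that this is at most $\Lambda s/2$, which is (6) for the next stage.

*Second phase, in the last stage.* Do the same with all spare paths together, using $B=S$, hypothesis 3 and $\gamma=6\nu s$. A spare path may now be attached to any $W_i$. If two of the $W_i$ meet, we are done. Otherwise, after discarding,
$$\mathrm{gap}(W)\le6\nu s\,(1+52/\varepsilon)=bs/(52\nu).$$

Some root $R_i$ has at least $\mu/\nu\ge bs/\nu$ edge-disjoint paths in $S$ to the other roots. If not, the union of the minimum cuts isolating the roots would give a partition with fewer than $\mu$ crossing edges. Guess $i$, and apply Lemma 11 with $A=W_i$, $B=S$ and $F=bs/\nu$. This joins two roots inside $S$, at price $O(\log m)$.

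The guesses, the preparation and the stages each have total price $O(\log m)$. ◀

## 6 Finding an Optimal Set

We compute optimal sets in increasing order of value. Fix $D\le m$, and suppose that $\min(\mathrm{opt}(Y),D)$ is known for all $Y$ with $|Y|\le k$. Let $|X|\le k$ and $\mathrm{opt}(X)=D$, and let $S$ be the optimal set of $X$. We may assume $|X|\ge2$. Our aim is to find a bounded number of connected roots for which $S$ satisfies Theorem 8.

For a non-empty set $U$ with $|U|<k$, put $h(v)=\min(\mathrm{opt}(U\cup\{v\}),D)$. Let $r(v)=h(v)$, and let $\ell(v)$ be the minimum of $h$ over $v$ and its neighbours other than $t$.

Suppose that $K$ is connected, and $u$ lies in $K$ or is adjacent to it. Adding $K$ to the optimal set of $U\cup\{u\}$ shows that $h(v)\le h(u)+\delta(K)$ for all $v\in K$. So $K$ covers at most $\delta(K)$ levels. Summing over components, we see that these intervals form a layering, which we call the *layering of $U$*.

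### 6.1 Cutting levels

Let $(X_1,X_2)$ be an ordered partition of $X$ into non-empty sets, and use the layering of $X_1$. For a connected set $K$ and a vertex $v\in K$,
$$X_1\subseteq K\ \Rightarrow\ \delta(K)\ge r(v),\qquad\qquad X_2\subseteq K\ \Rightarrow\ \delta(K)\ge D-\ell(v).\tag{7}$$
The first implication is the definition of $h$. For the second, if $\ell(v)<D$, add to $K$ the optimal set that gives the value $\ell(v)$. The result is connected and contains $X$.

A level $\theta$ is *cutting* for $(X_1,X_2)$ if:

- $X_1$ lies in a connected subset of $S$ whose vertices all have $r<\theta$;
- $X_2$ lies in a connected subset of $S$ whose vertices all have $\ell\ge\theta$;
- the sampler of Theorem 5 outputs the trace of $S$ at $\theta$ with probability at least $m^{-c}$.

For $K\subseteq S$ write $F(K)=e(K,S\setminus K)$, so that $\delta(S\setminus K)=D-\delta(K)+2F(K)$. Call a non-empty set $K\subseteq S\setminus X$ *loose* if $F(K)\le\delta(K)/7$. Every loose set has a loose component.

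▶ **Lemma 12.** *Let $K$ be connected and loose. Then the terminals lie in at least two components of $S\setminus K$. If they lie in exactly two, containing $X_1$ and $X_2$, then some cutting level for $(X_1,X_2)$ has its trace of $S$ contained in $K$.*

**Proof.** The first claim follows from $\delta(S\setminus K)<D$. Let $C_1$ and $C_2$ be the two components. There are at least $\delta(K)-2F(K)$ levels $\theta$ with $\delta(C_1)<\theta\le D-\delta(C_2)$. By (7), each satisfies the first two conditions for a cutting level, and is covered by neither $C_1$ nor $C_2$.

Removing any other component $C'$ of $S\setminus K$ from $S$ leaves a connected set containing $X$. Optimality gives $\delta(C')\le2e(C',K)$. So these components cover at most $2F(K)$ levels in total.

At least $\delta(K)-4F(K)>\delta(K)/3$ levels remain at which $S$ and $K$ have the same trace. Apply Theorem 5 to $K$. ◀

Let $\theta\le\theta'$ be cutting levels for the same partition, with traces $R$ and $R'$. Put
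$$M=\{v\in S: r(v)\ge\theta,\ \ell(v)<\theta'\}.$$
An $R$–$R'$ *path* is a path in $G-t$ from $R$ to $R'$ with no inner vertex in $R\cup R'$. The set $M$ contains one. If $R$ and $R'$ are disjoint, every such path inside $S$ lies in $M$.

▶ **Lemma 13.** *Every $R$–$R'$ path $P$ has $f(R\cup R'\cup P)\ge f(M)$. If equality holds, every closure of $R\cup R'\cup P$ contains $M$ and lies in $S$.*

**Proof.** Put $O=(S\setminus M)\cup R\cup R'$. There are no edges between $O\setminus M$ and $M\setminus O$. Hence $\delta(Z\cup M)-\delta(Z)$ has the same value $D-\delta(O)$ for all $Z$ with $R\cup R'\subseteq Z\subseteq O$.

Let $Y$ be a closure of $R\cup R'\cup P$. Taking $Z=Y\cap O$, submodularity gives
$$\delta(Y\cup O)\le\delta(Y)+\delta(O)-\delta(Z)=\delta(Y)+D-\delta(Z\cup M)\le D+\delta(Y)-f(M).\tag{8}$$

Suppose that $\delta(Y)\le f(M)$, so that $\delta(Y\cup O)\le D$. In $Y\cup O$, one component contains $X_1$ and meets $R$. One contains $X_2$ and meets $R'$. One contains $P$, and covers $[\theta,\theta']$.

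If these three components are distinct, (7) and Definition 4 give
$$\delta(Y\cup O)\ge\theta+(\theta'-\theta+1)+(D-\theta'+1)>D.$$
If the first two are distinct and one of them contains $P$, they cover a common level, and (7) again gives $\delta(Y\cup O)>D$.

So one component contains $X$. By uniqueness $Y\cup O=S$, and hence $M\subseteq Y\subseteq S$. Now (8) gives $\delta(Y)=f(M)$. ◀

▶ **Lemma 14.** *For each $(X_1,X_2)$ we can compute, in randomised polynomial time, a list of paths with the following property. If there are cutting levels, then with high probability some listed path lies inside $S$ and covers all of them.*

**Proof.** Run the sampler polynomially many times at every level. Call the resulting pairs $(\theta,R)$ *states*. With high probability they include every cutting level with its true trace.

For each pair of states $(\theta,R)$, $(\theta',R')$ with $\theta\le\theta'$, in increasing order of $\theta'-\theta$, store an $R$–$R'$ path $P$. It minimises $f(R\cup R'\cup P)$ among the following candidates:

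1. a vertex of $R\cap R'$;
2. paths extracted from polynomially many runs of Theorem 8, with roots $R,R'$ and $\varepsilon=1/7$;
3. for each state strictly between the two, a path extracted from the union of the two closures given by the paths already stored.

We show by induction that, for true states at cutting levels, some candidate lies in $M$. By Lemma 13, the stored path then has a closure between $M$ and $S$. We may assume that $R$ and $R'$ are disjoint.

If a cutting level lies strictly between $\theta$ and $\theta'$, the corresponding union in item 3 contains $M$ and lies in $S$, by induction. This gives the candidate.

Otherwise, let $S'$ be a closure of $M$. It lies in $S$ by (1). We check the hypotheses of Theorem 8 for $S'$. The first is clear, and the second is Lemma 13.

For the third it suffices to consider connected sets $K$. Such a set lies in $S'\setminus M$ or in $M\setminus(R\cup R')$. In the first case $\delta(S'\setminus K)\ge\delta(S')$, so $e(K,S'\setminus K)\ge\delta(K)/2$. In the second case, $X_1$ and $X_2$ each stay connected in $S\setminus K$. If $K$ were loose, Lemma 12 would give a cutting level strictly between $\theta$ and $\theta'$. So $e(K,S'\setminus K)=F(K)>\delta(K)/7$.

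Thus item 2 gives the candidate with high probability. The path stored for the first and last cutting levels proves the lemma. ◀

### 6.2 Junctions

Take as initial roots the terminals, and one path from Lemma 14 for each partition that has a cutting level. Call a subset of $S$ *free* if it avoids these roots.

▶ **Lemma 15.** *There are no $k-1$ pairwise disjoint free loose sets.*

**Proof.** We may take the sets to be connected. The trace at every cutting level meets an initial root. So, by Lemma 12, removing any one of the sets leaves the terminals in at least three components.

Contract each set in $G[S]$, and take a minimal tree spanning $X$. Each contracted set has degree at least three in it. A tree with at most $k$ leaves has at most $k-2$ such vertices. ◀

A *hub* is a single vertex, or a member of $\Pi_I$ for some window $I$ in the layering of a single vertex. We can list all hubs in polynomial time. Put $\varepsilon_1=1/(336k^2)$ and $\eta=\varepsilon_1/(32k^2)$.

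▶ **Lemma 16.** *Every non-empty free connected set $K$ with $F(K)\le\varepsilon_1\delta(K)$ contains a hub $Y$ with $f(Y)\ge\eta\,\delta(K)$.*

**Proof.** Write $d=\delta(K)$. If $d<16k^2$, any vertex will do, so assume $d\ge16k^2$.

For each component of $S\setminus K$ that contains a terminal, choose an adjacent vertex $u_i\in K$. These components and the optimal sets of the pairs $\{u_1,u_i\}$ form a connected set containing $X$. Hence $\sum_i\mathrm{opt}(\{u_1,u_i\})\ge d-2F(K)\ge d/2$, and some term is at least $d/(2k)$.

If $f(\{u_1\})\ge d/(4k)$, take $Y=\{u_1\}$. Otherwise $K$ covers at least $d/(4k)$ consecutive levels in the layering of $\{u_1\}$. Among them take $2k-1$ consecutive windows of length $L=\lfloor d/(8k^2)\rfloor\ge d/(16k^2)$.

Suppose that Lemma 6(b) holds for all these windows, with $s=\varepsilon_1d$. The lower parts for the odd-numbered windows are nested. Their successive differences are $k-1$ disjoint free sets. Each covers an even-numbered window, and so has $\delta\ge L$. Each has $F\le3\varepsilon_1d\le L/7$. This contradicts Lemma 15.

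So Lemma 6(b) fails for some window, and hence for all its subwindows. Cut that window greedily into at most $1+1/\varepsilon_1$ subwindows $I$ with $\delta_I(K)<s$. The longest has at least $\eta d$ levels. By Lemma 6(a), $K$ contains a member $Y$ of its family. Every closure of $Y$ covers those levels, so $f(Y)\ge\eta d$. ◀

▶ **Lemma 17.** *Let $\varepsilon=\eta^2/(28k^2)$. There are at most $k-2$ hubs inside $S$ such that every free set $K$ avoiding them has $F(K)\ge\varepsilon\delta(K)$.*

**Proof.** While some free set avoids the hubs chosen so far and violates the inequality, take a connected one, $K_j$. Choose a hub $Y_j\subseteq K_j$ by Lemma 16. Suppose that this happens $k-1$ times.

Put $d_j=\delta(K_j)$ and $\lambda=2k/\eta$. Form $K'_j$ from $K_j$ by removing every $K_i$ with $d_i<d_j/\lambda$, and every $K_i$ with $i>j$ and $d_i\le\lambda d_j$. For any two indices, one set is removed from the other, so the sets $K'_j$ are disjoint.

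Later sets avoid $Y_j$. So $Y_j$ is contained in the union of $K'_j$ and the sets with $d_i<d_j/\lambda$. Hence
$$\delta(K'_j)\ge\eta d_j-kd_j/\lambda=\eta d_j/2,\qquad F(K'_j)\le k\lambda\varepsilon d_j=\eta d_j/14.$$
All $K'_j$ are therefore loose, contradicting Lemma 15. ◀

### 6.3 The algorithm

**Proof of Theorem 2.** Handle single vertices by minimum cuts. For $D=1,\dots,m$, consider every set $X$ of at most $k$ vertices whose optimum has not yet been found.

Compute the lists of Lemma 14. Try every choice of at most one path from each list and at most $k-2$ hubs. There are polynomially many choices for fixed $k$. For each, run the algorithm of Theorem 8 polynomially many times, with these paths, these hubs and the terminals as roots, and with $\varepsilon$ from Lemma 17. Take a closure of each output. Accept if it has a component that contains $X$ and has $\delta\le D$.

Suppose that all earlier answers are correct. If $\mathrm{opt}(X)>D$, nothing is accepted. If $\mathrm{opt}(X)=D$, consider the roots given by Lemmas 14 and 17. There are at most $2^k+2k$ of them, and $S$ links them.

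Each root is connected, so every linking set has a component containing $X$, and therefore has $f\ge D$. The third hypothesis of Theorem 8 is Lemma 17. With high probability we thus obtain a linking subset of $S$. Its closure has $\delta\le D$, and is accepted.

We stop any run that exceeds its time bound. Repetition makes the failure probability of each of the polynomially many tests small enough that all succeed with probability at least $9/10$. Together with Section 3.3, this proves the theorem. ◀

## 7 Conclusions and Future Work

We have shown that, in an undirected graph with unary costs, a fixed number of terminals can be cut off from a set of hazards at minimum cost in randomised polynomial time, while keeping any required connections among them. The W[1]-hardness result of [1] indicates that the exponent must depend on the number of terminals. Our exponents are very large, so the result classifies the problem and does not yet give a practical solver.

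The proof does not cover positive constraints on the hazards' side of the cut, as in the general Two-Sets Cut-Uncut problem. There, enlarging one side can disconnect the other, and (1) fails. It also does not give a deterministic algorithm, or an exact polynomial-time algorithm for costs written in binary. Adding the length bounds of [18] is a further direction for future work.
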